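# Rewriting Queries Using Views under Keys and Foreign Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a conjunctive query has an equivalent conjunctive rewriting using conjunctive views when the data satisfies keys and possibly cyclic foreign keys. For primary keys and foreign keys that reference them, we show that the problem is EXPTIME-complete, and that it agrees with monotonic determinacy over finite as well as unrestricted instances. One further UNIQUE column can make the problem undecidable, for a fixed schema and a fixed query. We locate the boundary for schemas whose additional functional dependencies each have a non-key column on the left. If a polynomial-time graph condition holds, the problem is decidable over unrestricted instances. If it fails, the problem is undecidable once two unrelated tables are added. The method also gives decidability for functional dependencies together with unary inclusion dependencies.

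## 1 Introduction

A view gives a name to the result of a query. A user or optimizer with access to some views needs to know which other queries can be computed from them. The basic form of this question goes back to Levy et al. (1995): given a conjunctive query (CQ) $Q$ and CQ views $\mathbf V$, is some CQ over the views equivalent to $Q$? Such a *rewriting* exists exactly when $Q$ is *monotonically determined* by $\mathbf V$, that is, when its answer is a monotone function of the view contents (Nash, Segoufin, and Vianu 2010; Benedikt et al. 2016).

Databases come with keys and foreign keys, and a rewriting only has to be correct on instances that satisfy them.

**Example 1.** The table $\mathit{Emp}(\mathit{tenant},\mathit{id},\mathit{boss},\mathit{email})$ has primary key $(\mathit{tenant},\mathit{id})$ and a foreign key from $(\mathit{tenant},\mathit{boss})$ to that key. Consider

$$Q=\exists t,i,e\ \mathit{Emp}(t,i,i,e)\wedge \mathit{Blocked}(e),$$

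$$V_1(t,i)=\exists e\ \mathit{Emp}(t,i,i,e),\qquad V_2(t,i)=\exists b,e\ \mathit{Emp}(t,i,b,e)\wedge \mathit{Blocked}(e).$$

The primary key makes $\exists t,i\ V_1(t,i)\wedge V_2(t,i)$ a rewriting of $Q$. The foreign key is cyclic, so the chase need not terminate on this schema.

We ask two questions about such constraints. Can the existence of a rewriting be decided? How large must a rewriting be? Earlier work gives the following picture.

- *No constraints.* The problem is NP-complete, and a rewriting never needs more atoms than $Q$ (Levy et al. 1995).
- *Terminating chase.* Rewritings can be found by chase and backchase (Deutsch, Popa, and Tannen 2006). This covers functional dependencies (FDs). Under FDs the size bound above is known to fail, and maximally contained plans may need recursion (Duschka, Genesereth, and Levy 2000).
- *Existential rules without keys.* Benedikt, Kikot, Marti, and Ostropolski-Nalewaja (2024) prove decidability for linear rules, which include inclusion dependencies (IDs). They prove undecidability when frontier-one rules are added. Their paper is our starting point.
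- *FDs together with IDs.* Query containment is decidable when the dependencies are *non-conflicting* (Calì, Lembo, and Rosati 2003; Calì, Gottlob, and Pieris 2012), so a proposed rewriting can be checked. Gryz (1999) gives rewriting algorithms that exploit both kinds of dependency. Amarilli and Benedikt (2022) decide a related problem for FDs and unary IDs, with access methods in place of views.

To our knowledge, the existence of a rewriting over CQ views was not known to be decidable even for primary keys and foreign keys. A containment test can ignore non-conflicting FDs once it has applied them to the query. A rewriting test cannot. It reconstructs a database from an infinite view image, and that database may violate the FDs in infinitely many places.

**Contributions.** We prove the following for CQ queries and CQ views.

- For primary keys and foreign keys, the problem is EXPTIME-complete, and its finite and unrestricted variants coincide. Rewritings of exponential size suffice and are sometimes needed (Theorems 4–6).
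- We classify the schemas that also have FDs, such as UNIQUE constraints, with a non-key column on the left. Each is either *tame* or *wild*, and this can be tested in polynomial time. The unrestricted problem is decidable for tame schemas. It is undecidable for every wild schema extended with two auxiliary tables (Theorems 2 and 7).
- For FDs and unary IDs, the existence of a rewriting is decidable, over all instances and over finite ones (Theorem 3).

**Example 2.** Declaring UNIQUE(*tenant*, *email*) in Example 1 gives a tame schema. Declaring UNIQUE(*email*) gives a wild one. With the two auxiliary tables, the second schema has an undecidable rewriting problem even over finite instances (Theorem 8).

**Organization.** Section 2 fixes definitions. Section 3 develops the tools for decidability, and Section 4 applies them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

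**Queries and views.** An *instance* is a finite or infinite set of facts. Queries and views contain no constants, and the free variables of a view are distinct. The query $Q$ is a Boolean CQ with $|Q|$ atoms. We identify Boolean CQs with their canonical databases. A *match* of a view in $I$ is a homomorphism from its body to $I$, and $\mathbf V(I)$ is the view image of $I$.

Fix constraints $\Sigma$. The query $Q$ is *monotonically determined* if, for all models $I,I'$ of $\Sigma$ with $\mathbf V(I)\subseteq\mathbf V(I')$, $I\models Q$ implies $I'\models Q$. A *rewriting* is a Boolean CQ $P$ over the view relations such that, for all models $I$ of $\Sigma$, $I\models Q$ iff $\mathbf V(I)\models P$. Both notions have a variant *over finite instances*. The unrestricted variant is our default.

A query $Q(\bar x)$ with answer variables is handled as usual. Add an unconstrained relation $\mathit{Ans}$ and a view that copies it, and use $\exists\bar x\,(Q(\bar x)\wedge \mathit{Ans}(\bar x))$.

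**Dependencies.** An FD is written $R:U\to j$, where $U$ is a nonempty set of positions and $j\notin U$. An ID is written $R[X]\subseteq S[Y]$, where $X$ and $Y$ are repetition-free lists of positions. It is *unary* if these lists have length one. A set of FDs and IDs is *non-conflicting* if it has no ID into $S[Y]$ and FD $S:U\to j$ with $U\subsetneq Y$. FDs and unary IDs are always non-conflicting. Throughout, $\Sigma$ is non-conflicting.

**Keyed schemas.** A *keyed schema* has three kinds of constraint:

- a *primary key* for each relation $R$, which is a nonempty set $\mathrm{key}(R)$ of positions determining all others;
- *foreign keys*, which are IDs $R[X]\subseteq S[\mathrm{key}(S)]$;
- *secondary FDs* $R:U\to j$ with $U\not\subseteq\mathrm{key}(R)$.

Keyed schemas are non-conflicting. A relation is *keyless* if its primary key consists of all positions. A key position is a *feedback position* if it is the right side of a secondary FD.

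For a foreign key from $R$ to $S$ and $j\in\mathrm{key}(S)$, let $\mathrm{src}(j)$ be the position of $R$ that is copied to $j$. The following graph adapts the special edges used to define weak acyclicity (Fagin et al. 2005).

**Definition 1.** The *pair graph* of a keyed schema has nodes $(R,p,q)$ with $p,q\in\mathrm{key}(R)$. A foreign key from $R$ to $S$ gives an edge $(R,p,q)\to(S,p',q')$ if $\mathrm{src}(p')=p$ and either

- $\mathrm{src}(q')=q$, in which case the edge is *ordinary*, or
- $\mathrm{src}(q')\notin\mathrm{key}(R)$, in which case it is *special*.

The schema is *wild* if a node $(S,p',q')$ with $p'$ a feedback position is reachable from a cycle containing a special edge. Otherwise it is *tame*.

Informally, a wild schema can carry one value through infinitely many facts, each of which determines that value by an FD. The condition can be tested in polynomial time. Schemas without secondary FDs are tame.

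**The chase.** Let $\mathrm{fd}(A)$ be the quotient of $A$ obtained by repeatedly identifying two elements that an FD forces to be equal. Every homomorphism from $A$ to an instance satisfying the FDs factors through $\mathrm{fd}(A)$.

For countable $A$, let $\mathrm{ch}(A)$ be the result of a fair restricted chase with the IDs. A step for $R[X]\subseteq S[Y]$ applies to a fact that has no witness. It adds a *child* of that fact, with new elements outside $Y$. Thus $\mathrm{ch}(A)$ is a forest whose roots are the facts of $A$. A new element occurs in only one tree, and at most once in any fact.

If $A$ satisfies the FDs, then $\mathrm{ch}(A)\models\Sigma$. Indeed, a new fact can agree with an older one on the left side $U$ of an FD only if $U\subseteq Y$. Then $U=Y$, and the step would not have applied.

Write $A\vdash Q$ if $\mathrm{ch}(A)\models Q$. Equivalently, $Q$ holds in every model of the IDs into which $A$ maps. This relation is preserved by homomorphisms. If $A\vdash Q$, then some set of at most $|Q|$ facts of $A$ already entails $Q$, namely the roots of the facts in a match. For finite $A$, the relation is decidable in PSPACE, also when $Q$ mentions elements of $A$ (Johnson and Klug 1984).

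**Monotonic determinacy via the chase.** The *gadget* of a view match $\mu$ in $I$ is a copy of the view body. Each free variable $x$ is replaced by the *exported* element $\mu(x)$, and each existential variable by a new element. Let $\mathrm{Back}(I)$ be the union of all gadgets, and put
$$B(I)=\mathrm{fd}(\mathrm{Back}(I)).$$
The matches define a homomorphism $h:\mathrm{Back}(I)\to I$. An element or fact lies *over* its image under $h$. If $I$ satisfies the FDs, then $h$ factors through $B(I)$. Exported elements then stay distinct, and $\mathbf V(I)\subseteq\mathbf V(B(I))$.

We fix the notation
$$D=\mathrm{fd}(Q),\qquad C=\mathrm{ch}(D),\qquad B=B(C).$$
The next proposition is the standard chase test (Benedikt et al. 2016; 2024).

**Proposition 1.** *The following are equivalent: (a) $Q$ has a rewriting; (b) $Q$ is monotonically determined; (c) $B\vdash Q$.*

*Proof.* Clearly (a) implies (b). For (b) implies (c), compare the models $C$ and $\mathrm{ch}(B)$.

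Assume (c). Then the FD chase of finitely many gadgets entails $Q$. Let $P$ consist of their view facts. If $I\models\Sigma\wedge Q$, then $C$ maps to $I$, so $\mathbf V(I)\models P$. If $I\models\Sigma$ and $\mathbf V(I)\models P$, then these gadgets map to $I$, so $I\models Q$. ∎

**Guarded negation.** The guarded negation fragment GNFO has decidable satisfiability and the finite model property (Bárány, ten Cate, and Segoufin 2015). We use this only for conjunctions of Boolean CQs, negated Boolean CQs, IDs, and sentences $\forall\bar x\,(R(\bar x)\to\bigvee_\lambda R_\lambda(\bar x))$.

## 3 Tools for the positive results

An element of $C$ may have infinitely many copies in $B$. We give a condition under which boundedly many of them are shared between gadgets. We then record the shared copies in a finite labelling of $C$. Let $m$ bound the numbers of atoms and of variables in a view, and let $r$ bound the arity of the base relations.

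**Pinned elements.** A *link* of an instance is a triple $(\varphi,\bar u,v)$, where $\varphi$ is an FD $R:U\to j$ and some $R$-fact has $\bar u$ at $U$ and $v$ at $j$. We call $\bar u$ its *source* and $v$ its *target*. The FDs hold exactly when links with the same FD and source have the same target. The *in-degree* of an element is the number of links with that target.

The *pinned* elements of $B$ form the least set that contains the exported elements, and contains the target of a link whenever it contains the source. For a gadget $g$, define $\mathrm{cl}(g)$ in the same way, using only the exported elements of $g$ and the links of its image in $B$.

**Lemma 1.** *Every pinned element belongs to $\mathrm{cl}(g)$ for some gadget $g$.*

*Proof.* Carry out the identifications from $\mathrm{Back}(C)$ to $B$ one at a time, and define $\mathrm{cl}(g)$ at each stage. We maintain the following invariant: *an element that occurs in two different gadgets is in the closure of both.*

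Initially only exported elements are shared, so the invariant holds. Suppose a step identifies $v$ and $v'$ because of links $(\varphi,\bar u,v)$ in $g$ and $(\varphi,\bar u,v')$ in $g'$. Closures can only grow, so only the merged element needs checking.

- If $g\ne g'$, then $\bar u$ is shared. Hence $v\in\mathrm{cl}(g)$ and $v'\in\mathrm{cl}(g')$. Any other gadget containing $v$ or $v'$ shares it with $g$ or $g'$, and so has it in its closure.
- If $g=g'$, any other gadget containing $v$ or $v'$ shares that element with $g$. Both then have it in their closure. If there is no such gadget, the merged element is not shared.

The invariant passes to the limit $B$. Now take a link of a gadget $g$ whose source lies in $\bigcup_{g'}\mathrm{cl}(g')$. By the invariant its source lies in $\mathrm{cl}(g)$, and hence so does its target. So this union contains every pinned element. ∎

**Lemma 2.** *If all in-degrees in $C$ are at most $d$, then at most $k$ pinned elements lie over any element of $C$, where $k$ is computable from $d,m,r$.*

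*Proof.* By Lemma 1, each pinned element is reached from exported elements in at most $m$ rounds of following links. Let $k_0=1$ and $k_{i+1}=1+d\,k_i^{\,r}$. We claim that at most $k_i$ elements over any $t$ are reached within $i$ rounds.

An element over $t$ reached within $i+1$ rounds is either $t$ itself or the target of a link whose source was reached within $i$ rounds. That link lies over one of at most $d$ links of $C$. Over each of these there are at most $k_i^{\,r}$ possible sources, and the source determines the target. This proves the claim, and we take $k=k_m$. ∎

**Local certificates.** Assume the hypothesis of Lemma 2 and fix $k$. A *label* for $R$ gives, for each FD $R:U\to j$, a partial function $\{0,\dots,k\}^U\to\{0,\dots,k\}$, called its *table*. There are finitely many labels. A *labelled instance* gives a label to each fact.

Let $X$ be a labelled instance that satisfies the FDs. We consider *pairs* $(t,i)$, with $t$ an element of $X$ and $0\le i\le k$, and identify $(t,0)$ with $t$. Suppose a fact of $X$ yields the link $(\varphi,\bar t,t)$, and its table for $\varphi$ maps $\bar i$ to $i$. Then this fact *prescribes* the link
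$$\big(\varphi,\ ((t_1,i_1),(t_2,i_2),\dots),\ (t,i)\big).$$

We allow instances to carry such extra links. Homomorphisms must preserve them, and the FD chase treats them like other links. Let $E(X)$ be the FD chase of $\mathrm{Back}(X)$ together with all links prescribed by $X$.

**Definition 2.** $X$ is *safe* if

1. no two distinct pairs are identified in $E(X)$;
2. every link of $E(X)$ whose source consists of pairs is a prescribed link;
3. $E(X)\nvdash Q$.

Safety of a finite $X$ is decidable. Put $N=m\cdot\max(2,|Q|)$.

**Lemma 3.** *If $B\nvdash Q$, then $C$ has a labelling with the following property. Every finite labelled instance that satisfies the FDs and has a label-preserving homomorphism to $C$ is safe.*

*Proof.* For $t$ in $C$, put $t^0=t$, and number the other pinned elements over $t$ as $t^1,t^2,\dots$. Suppose a fact of $C$ yields the link $(\varphi,\bar t,t)$. Let its table for $\varphi$ map $\bar i$ to $i$ exactly when $(\varphi,(t_1^{i_1},t_2^{i_2},\dots),t^i)$ is a link of $B$.

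Let $f:X\to C$ be as in the statement. Send the gadget of a match $\mu$ in $X$ to the image in $B$ of the gadget of $f\circ\mu$. Send each pair $(t,i)$ that occurs to $f(t)^i$. This preserves facts and prescribed links, so it induces a homomorphism $f^+:E(X)\to B$. Condition 3 follows.

Since $X$ satisfies the FDs, there is also a projection $E(X)\to X$. It extends $h$ and sends $(t,i)$ to $t$. If $(t,i)$ and $(t',i')$ are identified, the projection gives $t=t'$, and then $f^+$ gives $i=i'$. This is condition 1.

For condition 2, take a link of $E(X)$ for $\varphi$ with source $((t_1,i_1),(t_2,i_2),\dots)$. Its projection comes from a fact $\alpha$ of $X$. Its image under $f^+$ has a pinned source, and hence a pinned target. So the table of $f(\alpha)$ for $\varphi$, which is also the table of $\alpha$, is defined at $\bar i$. Thus $\alpha$ prescribes a link with the same FD and source. The two links coincide in $E(X)$. ∎

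**Lemma 4.** *Let $I$ be a labelled instance satisfying the FDs. If all its subinstances with at most $N$ facts are safe, then $B(I)\nvdash Q$.*

*Proof.* Take the instances $E(X)$ for all $X\subseteq I$ with at most $m$ facts. Let $E^*$ be their union, where the pieces share pairs and are otherwise disjoint. This is well defined by condition 1.

We check that $E^*$ satisfies the FDs. Each piece does. Suppose links from different pieces $E(X)$ and $E(X')$ have the same FD and source. That source consists of pairs, so both links are prescribed. Their targets are pairs that become identified in $E(X\cup X')$. By condition 1 they are equal.

The gadget of a match with image $X$ maps to $E(X)$. Hence $B(I)$ maps to $E^*$. If $B(I)\vdash Q$, then a union of pieces $E(X_1),\dots,E(X_n)$ with $n\le|Q|$ entails $Q$. This union maps to $E(X_1\cup\dots\cup X_n)$, contradicting condition 3. ∎

**Following foreign keys.** Consider a model of a keyed schema, and a sequence $w$ of foreign keys leading from $R$ to $S$. Following $w$ from an $R$-fact $\alpha$ leads to a unique $S$-fact $\alpha w$.

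For a non-key position $j$ of $T$, let the function symbol $f_{T,j}$ denote the map from the key of a $T$-fact to its value at $j$. The key of $\alpha w$ is given by a tuple $\theta_w$ of terms, whose variables $\bar x$ stand for the key of $\alpha$. For empty $w$ this tuple is $\bar x$. If $w$ ends in $T$ and $\sigma$ is a foreign key from $T$, then
$$\theta_{w\sigma}(j)=\begin{cases}\theta_w(\mathrm{src}(j))&\text{if }\mathrm{src}(j)\in\mathrm{key}(T),\\ f_{T,\mathrm{src}(j)}(\theta_w)&\text{otherwise.}\end{cases}$$

We say that $w$ *carries* $p$ to $p'$ if $\theta_w(p')=x_p$. In that case, induction on $w$ gives:

> (∗) The depth of $\theta_w(q')$ is the largest number of special edges on a path along $w$ from a node $(R,p,q)$ to $(S,p',q')$.

**Lemma 5.** *For a tame keyed schema, one can compute from $\Sigma$ and $Q$ a bound on the in-degrees in $C$.*

*Proof.* Fix an element $t$. Its *home facts* are the facts of $D$ if $t$ occurs in $D$, and otherwise the one fact that introduced $t$. Outside its home facts, $t$ occurs only at key positions. So it suffices to bound the number of other facts $\gamma$ that have $t$ at a feedback position $p'$.

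Trace this occurrence of $t$ up the chase forest. We find a child $\beta$ of a home fact such that $\gamma=\beta w$, where $w$ carries some key position to $p'$. There are at most $|D|\cdot|\Sigma|$ choices for $\beta$.

Let $n$ be the number of nodes of the pair graph. Suppose a term of $\theta_w$ had depth greater than $n$. By (∗), some path to a node $(S,p',q')$ would leave the same node twice by a special edge, and the schema would be wild. So there are computably many choices for $\theta_w$. Finally, $\beta$, $\theta_w$, and the relation of $\gamma$ determine $\gamma$. ∎

## 4 Applying the tools to decide rewritability

**Decidability from bounded in-degree.** Safety is a local condition, so the existence of a suitable labelling can be stated in GNFO.

**Theorem 1.** *Given non-conflicting $\Sigma$, a CQ $Q$, CQ views $\mathbf V$, and a bound on the in-degrees in $C$, one can decide whether $Q$ has a rewriting.*

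*Proof.* Compute $k$ and $N$ as in Section 3. Represent the $R$-facts with label $\lambda$ by a relation $R_\lambda$. Let $\Psi$ be the GNFO sentence stating that

- the CQ $D$ and all IDs hold;
- every fact has a label;
- no unsafe labelled instance that satisfies the FDs and has at most $N$ facts maps into the structure.

The last item lists finitely many instances up to isomorphism, and the list is computable.

If $B\nvdash Q$, then the labelled instance $C$ of Lemma 3 satisfies $\Psi$. Conversely, $C$ maps into any model of $\Psi$. Give each fact of $C$ a label of its image. Every subinstance of $C$ with at most $N$ facts is then safe, so $B\nvdash Q$ by Lemma 4. By Proposition 1, $Q$ has a rewriting iff $\Psi$ is unsatisfiable. ∎

Together with Lemma 5, this gives the positive half of the classification.

**Theorem 2.** *Given a tame keyed schema, a CQ $Q$, and CQ views, it is decidable whether $Q$ has a rewriting, and hence whether it is monotonically determined.*

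**Theorem 3.** *Given FDs and unary IDs, a CQ $Q$, and CQ views, it is decidable whether $Q$ has a rewriting. It is also decidable whether $Q$ has a rewriting over finite instances.*

*Proof.* The restricted chase with unary IDs copies a given element to a given position at most once. So an element occurs in at most $|D|+n$ facts of $C$, where $n$ is the number of positions in the schema. Theorem 1 applies.

Amarilli and Benedikt (2020) show that CQ entailment under $\Sigma$ over finite instances equals unrestricted entailment under the *finite closure* of $\Sigma$. This is the computable set of FDs and unary IDs that hold in all finite models of $\Sigma$. Being a rewriting amounts to two CQ containments. So the rewritings over finite instances are exactly the rewritings under the finite closure. ∎

**Finite instances.** In the rest of this section, $\Sigma$ is a keyed schema without secondary FDs. The next lemma is a labelled form of the finite controllability theorem of Rosati (2011) for these constraints.

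**Lemma 6.** *Let $I\models\Sigma$ be labelled with finitely many labels, let $A\subseteq I$ be finite, and let $n\ge2$. Some finite labelled model of $\Sigma$ contains the facts of $A$ and has the following property: every set of at most $n$ of its facts maps to $I$ preserving labels.*

*Proof.* Mark each element of $A$ with its own unary predicate. Consider the GNFO sentence stating that the marked $A$ holds as a CQ, that the foreign keys hold, and that every fact has a label. Let it also negate each CQ with at most $n$ atoms that fails in the marked and labelled $I$. The sentence holds in $I$, so it has a finite model. No element of this model has two marks, so $A$ embeds in it.

For each relation and each key value, keep just one fact, preferring the facts of $A$. The primary keys now hold. The foreign keys still hold, because no key value has disappeared. Finally, choose one label for each fact. ∎

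**Theorem 4.** *For primary keys and foreign keys, a CQ that is monotonically determined by CQ views over finite instances has a rewriting over all instances. Hence monotonic determinacy, the existence of a rewriting, and their finite variants all coincide.*

*Proof.* Suppose there is no rewriting, so $B\nvdash Q$. The schema is tame, so Lemma 3 gives a labelling of $C$. Apply Lemma 6 to $C$, $D$, and $N$. We obtain a finite labelled model $I_1$ of $\Sigma\wedge Q$. By Lemma 3, its subinstances with at most $N$ facts are safe. By Lemma 4, $B(I_1)\nvdash Q$.

The instance $B(I_1)$ is finite. Apply Lemma 6 to $\mathrm{ch}(B(I_1))$, $B(I_1)$, and $N$, with a single label. We obtain a finite model $I_2$ of $\Sigma\wedge\neg Q$ that contains $B(I_1)$. Then $\mathbf V(I_1)\subseteq\mathbf V(I_2)$, which refutes monotonic determinacy over finite instances. ∎

**A canonical rewriting.** Without secondary FDs there is also a much faster algorithm. Once the query is minimized, only identifications over its own elements matter.

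**Theorem 5.** *Given primary keys and foreign keys, a CQ $Q$, and CQ views, one can decide in exponential time whether $Q$ has a rewriting, and compute one if so.*

*Proof.* Delete facts from $D$ as long as the remainder entails $Q$. The result is equivalent to $Q$ under $\Sigma$. So we may assume that $Q=D$ and that no proper subset of $D$ entails $Q$. Call an element *old* if it occurs in $D$ or lies over an element of $D$.

Consider the view atoms in which each argument is an element of $D$ or a blank. Let $J$ consist of those that hold in $\mathbf V(C)$ for some way of filling the blanks. Read $J$ as a CQ, with a separate variable for each blank. There are exponentially many candidate atoms, and each can be tested in PSPACE.

We claim that $J$ is a rewriting whenever one exists. This suffices for the algorithm. Since $J$ maps to $\mathbf V(C)$, it holds in the view image of every model of $\Sigma\wedge Q$. To test the converse, expand the atoms of $J$ by their definitions, chase with the keys, and check whether some $|Q|$ facts entail $Q$. This takes exponential time.

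To prove the claim, assume $B\vdash Q$. Choose a set $F\subseteq B$ of at most $|D|$ facts with $F\vdash Q$.

*Only old elements occur twice in $F$.* The roots in $D$ of the facts in $h(F)$ entail $Q$. By minimality they are all of $D$. So different facts of $F$ lie over different trees of $C$. An element introduced by the chase occurs in only one tree, and at most once in any fact. Hence an element that is not old has at most one occurrence in $F$.

*If $I\models\Sigma$ and $\mathbf V(I)\models J$, then $F$ maps to $I$.* Let $f:J\to\mathbf V(I)$ be a homomorphism. For each match $\mu$ in $C$, choose a match $\mu'$ of the same view in $I$ such that $\mu'(x)=f(\mu(x))$ whenever $x$ is free and $\mu(x)$ is old. Such a match exists by the definition of $J$. These matches define a map $f'$ from the old elements of $\mathrm{Back}(C)$ to $I$. They also give each fact of $\mathrm{Back}(C)$ a *companion* fact in $I$, which agrees with $f'$ at all positions holding old elements.

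We show, by induction along the FD chase, that $f'$ agrees on old elements that become identified. Such a step is caused by two facts whose keys are already identified. They lie over one fact of $C$. That fact has an old element at a non-key position, so it belongs to $D$. The keys are therefore old too. By induction the two companions have the same key, so they are equal.

Thus $f'$ is well defined on the old elements of $B$. For each fact of $F$, choose a preimage in $\mathrm{Back}(C)$, and extend $f'$ according to its companion. There is no conflict, since the remaining elements occur only once. So $F$ maps to $I$, and $I\models Q$. ∎

## 5 Hardness and undecidability

**Implications from a key.** Let $M$ be a ternary relation whose first two positions are its primary key. Write $a*b=c$ for $M(a,b,c)$. Nested terms abbreviate $M$-atoms, with an existential variable for each compound subterm. An *idempotent* is an element $e$ with $e*e=e$. For terms $s,t,u,v$, define the CQ
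$$[s=t\Rightarrow u=v]\ :=\ \exists g\ (g*s=u\ \wedge\ g*t=v).$$
This device is known from equational encodings of Horn clauses (see Claessen and Smallbone 2018). It has two properties.

- If the formula holds, the key is satisfied, and $s=t$, then $u=v$.
- If four elements satisfy the implication, we can make the formula true by adding a new *witness* $g$. This preserves the key and creates no idempotent.

In both reductions, $Q$ demands an idempotent, and the views force one exactly when a computation succeeds.

**Theorem 6.** *There is a fixed CQ $Q$, over $M$ and three keyless unary relations, for which the existence of a rewriting using given CQ views is EXPTIME-hard. Moreover, there are view sets with $O(n^2)$ atoms over which $Q$ has a rewriting, but every rewriting has at least $2^n-1$ atoms.*

*Proof.* Consider programs with rules $G(\bar s)\wedge G(\bar t)\to G(\bar u)$. Here $G$ is $n$-ary, and the arguments are $0$, $1$, or variables ranging over $\{0,1\}$. Deciding whether $G(0^n)$ follows from $G(1^n)$ is EXPTIME-hard. This is the program complexity of Datalog over a two-element domain (Dantsin et al. 2001), after splitting long rule bodies and coding predicate names in extra columns.

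Let $Q$ be the existential closure of
$$\mathit{Zero}(c_0)\wedge \mathit{One}(c_1)\wedge \mathit{Bit}(c_0)\wedge \mathit{Bit}(c_1)\wedge c_0*z=z\wedge c_1*z=z\wedge z*z=z.$$

Every view has free variables $c_0,c_1,y$ and atoms $\mathit{Zero}(c_0)$ and $\mathit{One}(c_1)$. Put $\langle\bar s\rangle=s_1*(s_2*\cdots(s_n*y))$, writing $c_0,c_1$ for $0,1$. Put $\top=\langle1^n\rangle$.

For each rule there is a view that also has the rule's variables free, asserts $\mathit{Bit}$ of each, and contains
$$\exists a\ \big([\langle\bar s\rangle=\top\Rightarrow\langle\bar u\rangle=a]\ \wedge\ [\langle\bar t\rangle=\top\Rightarrow a=\top]\big).$$
A *goal view* contains a copy of the first six atoms of $Q$ on new existential variables, with $z$ renamed to $e$. It also contains $[\langle0^n\rangle=\top\Rightarrow e*e=e]$.

Here $C=D=Q$. The view image of $C$ has one fact for each ground instance of a rule, and one goal fact. If $G(0^n)$ is derivable, induction on the derivation gives $\langle0^n\rangle=\top$ in $B$. A goal gadget then satisfies $Q$, so there is a rewriting.

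Conversely, let $H$ be a set of ground rules that does not derive $G(0^n)$. We build an instance $A$. It contains $c_0,c_1$ with their unary facts, the binary words of length less than $n$, and two elements $\top,\bot$. The empty word is $z$. Let $c_b*w$ be the word $bw$ if its length is less than $n$. Otherwise let it be $\top$ if $H$ derives $G(bw)$, and $\bot$ if not. Add a disjoint copy of the first six atoms of $Q$, with $z$ renamed to $e$, and set $e*e=\bot$.

For a rule in $H$, choose $a=\langle\bar u\rangle$ if $\langle\bar s\rangle=\top$, and $a=\top$ otherwise. Both of its implications are then true. The goal implication is true vacuously. Add witnesses for all of them. Now $A$ satisfies the key and has no idempotent, while $\mathbf V(A)$ contains the goal fact and the facts for $H$.

Taking $H$ to be all ground rules shows that there is no rewriting when $G(0^n)$ is not derivable. This proves hardness.

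Any rewriting maps into $\mathbf V(C)$. The ground rules in its image must derive $G(0^n)$, since otherwise it would hold in $\mathbf V(A)$. Take the $n$ rules $G(\bar x10^i)\wedge G(\bar x10^i)\to G(\bar x01^i)$, which decrement a binary counter. A derivation of $G(0^n)$ needs $2^n-1$ ground rules. ∎

**Wild schemas.** Benedikt et al. (2024) use linear rules to attach one element to infinite chains, and then compute with frontier-one rules. We borrow the first idea. Our views split the attached element into infinitely many copies, and a secondary FD gives each copy an identity across gadgets. The copies serve as natural numbers.

**Theorem 7.** *Let $\Sigma$ be a wild keyed schema. Extend it with $M$ and a keyless relation $\mathit{Start}$ of suitable arity, adding no foreign keys. There is a fixed CQ $Q$ with three atoms for which the existence of a rewriting using given CQ views is undecidable.*

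*Proof.* Take a cycle through a node $(R,p,q)$ that contains a special edge, and a path from that node to $(S,p',q')$, where $p'$ is the right side of a secondary FD $\varphi$. Let $\pi$ and $\rho$ be their sequences of foreign keys. Then $\pi$ carries $p$ to $p$, and $\rho$ carries $p$ to $p'$. By (∗), the depth of $\theta_{\pi^i\rho}$ is unbounded in $i$.

Let $W_i$ be the set of key positions of $R$ whose variables occur in $\theta_{\pi^i\rho}$. The tuple $\theta_{\pi^{i+1}\rho}$ arises by substituting $\theta_\pi$ into $\theta_{\pi^i\rho}$. There are $a\ge0$ and $b\ge1$ with $W_a=W_{a+b}$. Replacing $\rho$ by $\pi^a\rho$ and $\pi$ by $\pi^b$, we may assume that $W_0=W_1$. Call this set $W$. Some $\theta_\pi(j)$ with $j\in W$ is a compound term, since otherwise the depth would stay bounded.

*The query.* Give $\mathit{Start}$ the arity of $R$. Let $\bar x$ be distinct variables, with $z$ at position $p$, and put
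$$Q=\exists\bar x\ \mathit{Start}(\bar x)\wedge R(\bar x)\wedge z*z=z.$$
Let $\alpha_0$ be its $R$-fact, and put $\gamma_i=\alpha_0\pi^i\rho$ in $C$.

Regard the key values of $\alpha_0$ as variables. Regard every other element of $C$ as the term $f_{T,j}(\bar t)$, where it was introduced at position $j$ of the $T$-fact with key $\bar t$. Distinct elements get distinct terms, because $C$ satisfies the primary keys. No fact other than $M(z,z,z)$ repeats an element. Two distinct facts never agree on the left side of an FD, since a non-key value determines the key of its fact.

For $R$-facts $\alpha,\alpha'$ of $C$, comparing terms shows that
$$\alpha\rho=\alpha'\rho\iff\alpha\text{ and }\alpha'\text{ agree on }W\iff\alpha\pi\rho=\alpha'\pi\rho.$$
Also $\alpha\pi$ has a compound term at a position in $W$, and $\alpha_0$ does not. So for every $R$-fact $\alpha$ and every $i$,
$$\alpha\pi\rho\ne\gamma_0,\qquad\text{and}\qquad\alpha\rho=\gamma_i\iff\alpha\pi\rho=\gamma_{i+1}.\tag{†}$$
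In particular, the $\gamma_i$ are pairwise distinct. Put $\mathrm{num}(\gamma_i)=i$, and $\mathrm{num}(\beta)=\infty$ for all other facts $\beta$.

*Split paths.* Let $w$ be one of the sequences $\pi^i\rho$. Write an $R$-atom with distinct variables, and then one atom for each foreign key in $w$. Each atom copies variables from the previous one as that foreign key requires, and has new variables elsewhere. The variable at position $p$ of the first atom occurs once in every atom.

Replace these occurrences by distinct existential *split variables*. For each split variable $v$, add $\exists v'\,(v*v=v')$. All other variables of the path atoms are free. We call the result the *split path* for $w$. Its *output* is the split variable of its last atom.

In $C$, all split variables must map to $z$. So the matches of a split path correspond to the $R$-facts $\alpha$ with $z$ at position $p$, and the last atom maps to $\alpha w$. No free variable maps to $z$. We use two formulas.

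- $\mathit{Num}_i(v)$ is the split path for $\pi^i\rho$ with output $v$, together with $\mathit{Start}$ on the tuple of its first atom. It has one match, which ends at $\gamma_i$.
- $\mathit{Step}(v,v')$ consists of the split paths for $\rho$ and $\pi\rho$, sharing their first atom, with outputs $v$ and $v'$. By (†), its matches end at facts numbered $(i,i+1)$ or $(\infty,\infty)$. Every pair $(i,i+1)$ occurs.

*The views.* Take a deterministic two-counter machine with states $0,\dots,n$. It starts in state $0$ with both counters zero, and halts in state $n$. Halting is undecidable (Minsky 1967).

Every view contains $\mathit{Num}_s(o_s)$ for each state $s$, as well as $\mathit{Step}(a,a')$ and $\mathit{Step}(b,b')$, all on disjoint variables. Its free variables are those of these formulas. Write $\langle s,u,v\rangle$ for $o_s*(u*v)$, and $t\leadsto t'$ for $[t=o_0\Rightarrow t'=o_0]$. There is one view for each of the following additional conjuncts.

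- *Initialization:* $\langle0,o_0,o_0\rangle=o_0$.
- *State $s$ increments the first counter and goes to $s'$:* $\langle s,a,b\rangle\leadsto\langle s',a',b\rangle$.
- *State $s$ finds the first counter zero and goes to $s'$:* $\langle s,o_0,b\rangle\leadsto\langle s',o_0,b\rangle$.
- *State $s$ finds it positive, decrements it, and goes to $s'$:* $\langle s,a',b\rangle\leadsto\langle s',a,b\rangle$.
- The symmetric conjuncts for the second counter.
- *Halting:* $\exists\bar y\ \big(\mathit{Start}(\bar y)\wedge R(\bar y)\wedge[\langle n,a,b\rangle=o_0\Rightarrow e*e=e]\big)$, where $\bar y$ is new and has $e$ at position $p$.

These conjuncts do not restrict the matches of the $\mathit{Num}$ and $\mathit{Step}$ formulas in $C$. All variables of their $M$-atoms can map to $z$.

*If the machine halts, there is a rewriting.* Consider the last atoms of split paths that lie over $\gamma_i$, across all gadgets. They agree at every position except $p'$, since the other elements are exported. So $\varphi$ identifies their outputs to a single element $w_i$ of $B$. By induction on the run, $w_s*(w_i*w_j)=w_0$ for every reachable configuration $(s,i,j)$. In the halting gadget for the final configuration, $e$ becomes an idempotent. Hence $B\models Q$.

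*If the machine does not halt, there is none.* Build $A$ from $C$ as follows. Remove $M(z,z,z)$. In each fact $\beta$ over the original schema, replace $z$ by the new element $\mathrm{num}(\beta)$. In the $\mathit{Start}$ fact, replace it by $\mathrm{num}(\alpha_0)$. Add $\mathit{Start}(\bar e)$ and $R(\bar e)$ on new elements, with $e$ at position $p$. Distinct facts still disagree on the left side of every FD.

For $i,j\in\mathbb N\cup\{\infty\}$ and states $s$, use new elements $(i,j)$ and $\bot$ to define
$$i*j=(i,j),\qquad s*(i,j)=\begin{cases}0&\text{if }(s,i,j)\text{ is reachable},\\ \bot&\text{otherwise,}\end{cases}\qquad e*e=\bot.$$

We map each gadget to $A$, fixing its exported elements. Send the split variable of an atom over $\beta$ to $\mathrm{num}(\beta)$, and send $\bar y$ to $\bar e$. The initialization equation holds. The reachable configurations are closed under machine steps, and none contains $\infty$ or the halting state. So all implications are true, and we can add their witnesses.

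Now $A$ satisfies the FDs, so $B$ maps to $A$. There is no idempotent in $A$, and the foreign keys add no $M$-facts. Hence $B\nvdash Q$. ∎

The auxiliary tables do not affect tameness, so Theorems 2 and 7 together give the classification. A proposed rewriting can still be checked in the wild case. It follows that, over the extended schema, no computable function bounds the size of a smallest rewriting.

**Undecidability in the finite.** For the wild schema of Example 2, the reduction also works over finite instances.

**Theorem 8.** *Take $\mathit{Emp}$ with its primary key, its foreign key, and UNIQUE(email), together with $M$ and $\mathit{Start}$. For a fixed CQ and given CQ views, monotonic determinacy and the existence of a rewriting are undecidable, both over all instances and over finite instances.*

*Proof.* Use the preceding reduction, with $p=p'=\mathit{tenant}$, $\pi$ the foreign key, and $\rho$ empty. If the machine halts, there is a rewriting, so all four properties hold.

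Suppose instead that it repeats a configuration. Choose $L$ larger than $n$ and than all counter values in its run. Let $I$ consist of $D$ and $\gamma_1,\dots,\gamma_L$, with the boss of $\gamma_L$ changed to its own id. This is a finite model of the constraints and of $Q$. The matches of $\mathit{Step}$ now give the pairs $(i,i+1)$ for $i<L$, and $(L,L)$.

Build $A$ from $I$ as before, using only the numbers $0,\dots,L$. No reachable configuration contains $L$, so all implications remain true. For each fact $\mathit{Emp}(t,i,b,u)$ of $A$ that violates the foreign key, add $\mathit{Emp}(t,b,b,u')$ with $u'$ new. The result is a finite model $I'$ of the constraints, with $\mathbf V(I)\subseteq\mathbf V(I')$ and $I'\not\models Q$. So all four properties fail.

No algorithm separates the machines that halt from those that repeat a configuration. This follows by applying Minsky's simulation to a recursively inseparable pair of recursively enumerable sets. ∎

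The proof also works if the primary key of $\mathit{Emp}$ is dropped and the foreign key is kept as a plain ID. The instance $C$ is unchanged, and the halting direction uses only the key *email* and the key of $M$. So undecidability holds with one key per relation and a single non-conflicting ID.

## 6 Conclusions

We have shown that rewriting a CQ using CQ views is decidable under primary keys and foreign keys, and that slightly richer schemas with decidable containment lose this property. The table summarizes the problem over unrestricted instances, with new results in bold.

| Constraints | Existence of a rewriting |
|---|---|
| None | NP-complete (Levy et al. 1995) |
| IDs | Decidable (Benedikt et al. 2024) |
| Primary keys, with or without foreign keys | **EXPTIME-complete**, also in the finite (Theorems 4–6) |
| FDs and unary IDs | **Decidable**, also in the finite (Theorem 3) |
| Tame keyed schemas | **Decidable** (Theorem 2) |
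| Any wild keyed schema, with two auxiliary tables | **Undecidable** (Theorem 7) |

We do not know the exact complexity in Theorems 2 and 3, or whether monotonic determinacy over finite instances is decidable in those cases. We also leave open whether the auxiliary tables can always be removed, and how the classification extends to foreign keys that reference UNIQUE columns.
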